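\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\T}{\mathbb{T}^2}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\by}{\bm{y}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bU}{\bm{U}}
\newcommand{\lt}{\preccurlyeq}
\DeclareMathOperator{\re}{Re}

\title{\Large\bfseries Global Approximate Controllability in Uniform Time of the $L^2$-Constrained 2D Boussinesq Equations below a Critical Diffusivity}
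\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Boussinesq equations on the two-dimensional torus, with the velocity and the temperature each constrained to the unit sphere of $L^2$. The control is a force of unrestricted size, distributed over the whole torus, which enters the velocity equation only. We call the system controllable if it can be steered between any two $H^1$ states of the constraint manifold, exactly in the velocity and approximately, in $L^2$, in the temperature. We prove that there is a critical diffusivity $\kappa_c\in(0,\infty)$, independent of the viscosity and of the buoyancy. For $\kappa>\kappa_c$ the system is not controllable, however much time is allowed. For $\kappa<\kappa_c$ it is controllable in one finite time, which depends neither on the two states nor on the accuracy. The minimal time stays bounded, and bounded away from zero, as $\kappa\to0$. The main ingredient is an exact cascade which carries the temperature to infinite frequency in finite time, by a flow whose large part is confined to thin strips. As a by-product, for $\kappa<\kappa_c$, every mean-zero solution of the advection--diffusion equation can be brought exactly to zero by a datum-dependent incompressible flow of $L^2$ norm at most one, in a time that stays bounded as $\kappa\to0$.
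\end{abstract}

\noindent\textit{Keywords:} Controllability; Boussinesq equations; constrained dynamics; mixing; minimal time.\\
\textit{MSC (2020):} 93B05, 93C20, 35Q35, 35Q93, 76F25.

\tableofcontents

\section{Introduction}

\subsection{Constrained PDEs and literature survey}
Heat flows on manifolds defined by integral constraints were studied by Rybka \cite{Ry} and by Caffarelli and Lin \cite{CL}. Caglioti, Pulvirenti and Rousset \cite{CPR} imposed such constraints on the 2D Navier--Stokes equations. Brze\'zniak, Dhariwal and Mariani \cite{BDM} proved global well-posedness on the torus when the kinetic energy is fixed. Recently, Manna, Mohan and Satpathi \cite{MMS} treated the Boussinesq system in which both the velocity $\by$ and the temperature $\theta$ have unit $L^2$ norm, and a force acts on the velocity. They proved well-posedness, the existence of optimal controls for a tracking cost, and first-order optimality conditions. Their results do not say which targets can be approached, or how long this takes. These are the questions we address.

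Global controllability is known for the unconstrained Boussinesq system in several settings, for example with boundary controls \cite{CFLMS} or with a heat source \cite{NR}. Those results use a control that acts on the temperature, and they use very large velocities. Neither is available here.

\subsection{Stirring with fixed energy and physical motivation}
The constrained temperature is a normalized solution of
\begin{equation}\label{ad}
\partial_t\theta+\bu\cdot\nabla\theta=\kappa\Delta\theta,\qquad \operatorname{div}\bu=0 .
\end{equation}
We are therefore asking which temperature patterns can be produced by stirring with a fixed kinetic energy. The P\'eclet number is $1/\kappa$.

When $\kappa=0$, fixed energy suffices to create arbitrarily fine scales in finite time \cite{LLNMD}. When $\kappa>0$, fine scales decay faster than coarse ones, so a small coarse remainder soon dominates the normalized solution. Miles and Doering \cite{MD} observed numerically that diffusion limits the scales reached by stirring. Following Poon \cite{Po}, they also proved that, for velocities bounded in $L^\infty$, the typical wavenumber grows at most exponentially. Rowan \cite{Ro} showed that this rate is attained, by moving the scalar exactly from one Fourier mode to the next. Kukavica and Xu \cite{KX} obtained related sharp results on $\R^n$.

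Under an $L^\infty$ bound on the velocity, then, no single time is enough to approach all targets (see Remark \ref{rem:bounded}). We show that, below a critical diffusivity, the $L^2$ constraint of \cite{MMS} behaves differently.

\subsection{Objectives, main difficulties and contributions}
We work on the torus of side $2\pi$ with normalized measure. As in \cite{MMS}, any divergence-free, mean-zero, square-integrable force is admissible. Controllability concerns $H^1$ states on the constraint manifold; it is exact in the velocity and approximate, in $L^2$, in the temperature (Definition \ref{def:cont}). Theorem \ref{main} and Corollary \ref{ext} give the following.
\begin{enumerate}
\item There is a critical diffusivity $\kappa_c\in(0,2\sqrt2]$. For $\kappa>\kappa_c$, controllability fails even if the time may depend on the states and on the accuracy.
\item For $\kappa<\kappa_c$, there is a finite $T_*(\kappa)\ge\pi/(2\sqrt2)$ such that the system is controllable in every time $T>T_*(\kappa)$ and in no time $T<T_*(\kappa)$.
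\item $T_*(\kappa)$ stays bounded as $\kappa\to0$. The minimal time is thus of the order of the turnover time of the flow, and not of the diffusive time $1/\kappa$.
\item For $\kappa<\kappa_c$ and $T>T_*(\kappa)$, each mean-zero datum for \eqref{ad} is driven to zero at time $T$ by some flow with $\|\bu(t)\|_{L^2}\le1$. This flow is smooth before time $T$, and tends to zero in every $L^p$, $p<\infty$, as $t\uparrow T$.
\end{enumerate}
We do not determine $\kappa_c$, we do not decide the case $\kappa=\kappa_c$, and we give no bound on the cost of the control.

From a Fourier mode of very high frequency, every coarser pattern is easy to approach. A short pulse creates a faint copy of the target, and diffusion removes the rest. The main difficulty is to reach arbitrarily high modes in bounded time with bounded energy.

Raising the wavenumber from $N$ to $N+w$ in a time of order $(wN)^{-1}$ takes a velocity of size $w$, and we need $w\to\infty$. However, the large velocity is needed only where the temperature is concentrated. We therefore first let the temperature fall to a slightly \emph{lower} wave that lives in thin strips. Its wavevector is almost tangent to the strips, so it stays there. We raise its frequency inside the strips, at little cost in $L^2$. Finally we let it fall to a plane wave which lies \emph{above} the original one. This cycle is only approximate, and it is very unstable, so infinitely many cycles have to be corrected simultaneously.

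A second difficulty is to reach the starting point of the cascade in a time independent of $\kappa$ and of the datum. We do this by making the temperature almost periodic at a small scale.

Three ideas come from Rowan \cite{Ro}: passing through single Fourier modes, the low cost of moving to a lower frequency, and removing errors by a Newton iteration in which modes are controlled in pairs. The creation of low modes from high ones is also central in \cite{HPRY,ChL}. Solutions in which different waves dominate in different regions go back to the counterexamples to unique continuation of Pli\'s \cite{Pl} and Meshkov \cite{Me}. Convex weights in time are classical \cite{AN}.

\subsection{Outline of the manuscript}
Section \ref{s2} reduces the control problem to a question about \eqref{ad} and proves the negative results. Section \ref{s3} constructs the cascade (Theorem \ref{cascade}); the linearized problem used to correct it is solved in Subsection \ref{s3.3}. Section \ref{s4} states and proves the main theorem.

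\section{The constrained system}\label{s2}

\subsection{Functional setting}
Let $\T=(\R/2\pi\Z)^2$ carry the Lebesgue measure of total mass one. The unit torus of \cite{MMS} is recovered by rescaling space, time and the coefficients. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2$, and
\[
e_m=e^{im\cdot x},\qquad f=\sum_{m\in\Z^2}\hat f(m)e_m,\qquad \nabla^\perp=(-\partial_2,\partial_1),\qquad q\times p=q_1p_2-q_2p_1 .
\]
Thus $\nabla^\perp e_q\cdot\nabla e_p=-(q\times p)e_{p+q}$. The spectrum of $f$ is the support of $\hat f$. A vector of $\Z^2$ is primitive if its coordinates are coprime. The Wiener algebra $\W$ has the norm $\|f\|_\W=\sum|\hat f(m)|$, which dominates the $L^\infty$ norm. For functions of one variable, $\|f\|_\W\le C\|f\|_{C^1}$.

Let $H$ be the space of real mean-zero functions in $L^2$, and $\mathbb H$ the space of real, mean-zero, divergence-free fields in $L^2$. Set $V=H\cap H^1$ and $\mathbb V=\mathbb H\cap H^1$. Let $\mathbf P$ be the orthogonal projection onto $\mathbb H$, $A=-\mathbf P\Delta$ and $B(\by)=\mathbf P(\by\cdot\nabla\by)$. The unit spheres of $\mathbb H$ and $H$ are $\mathcal M_1$ and $\mathcal M_2$, and $\mathcal M=\mathcal M_1\times\mathcal M_2$. For $\theta\neq0$ we put $[\theta]=\theta/\|\theta\|$.

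\subsection{Abstract formulation of the control problem}
Let $\nu,\kappa,\beta>0$, $\mathsf e=(0,1)$ and $\pi_{\by}\bm f=\bm f-(\bm f,\by)\by$. The constrained Boussinesq system is
\begin{equation}\label{sys}
\left\{
\begin{aligned}
\frac{d\by}{dt}&=\pi_{\by}\big(-\nu A\by-B(\by)+\beta\mathbf P(\theta\mathsf e)+\mathfrak H\big),\\
\frac{d\theta}{dt}&=\kappa\Delta\theta+\kappa\|\nabla\theta\|^2\theta-\by\cdot\nabla\theta .
\end{aligned}\right.
\end{equation}
Let the initial state lie in $\mathcal M\cap(\mathbb V\times V)$ and let $\mathfrak H\in L^2(0,T;\mathbb H)$. By \cite[Theorem 2.4]{MMS}, there is a unique solution that stays on $\mathcal M$ and whose components belong to $L^2(0,T;H^2)\cap H^1(0,T;L^2)$.

\begin{definition}\label{def:cont}
System \eqref{sys} is \emph{controllable in time $T$} if, for all $(\by_0,\theta_0),(\by_1,\theta_1)\in\mathcal M\cap(\mathbb V\times V)$ and all $\varepsilon>0$, there is $\mathfrak H\in L^2(0,T;\mathbb H)$ such that the solution starting from $(\by_0,\theta_0)$ satisfies
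\[
\by(T)=\by_1,\qquad \|\theta(T)-\theta_1\|<\varepsilon .
\]
It is \emph{controllable in free time} if this holds with $T$ depending on the two states and on $\varepsilon$.
\end{definition}

\subsection{Reduction to a stirring problem}
Let $\mathcal U(T)$ be the set of $\bu\in L^2(0,T;L^\infty)$ with $\bu(t)\in\mathbb H$ and $\|\bu(t)\|\le1$ for a.e.\ $t$. For such $\bu$, let $\mathcal S_{\bu}(t)$ be the solution operator of \eqref{ad}. It is a contraction in $L^2$ and in $L^\infty$, and data in $V$ give strong solutions. The quotient $\Lambda=\|\nabla\theta\|^2/\|\theta\|^2$ satisfies the classical relations (see \cite{Po,MD})
\begin{equation}\label{poon}
\frac{d}{dt}\log\|\theta\|=-\kappa\Lambda,\qquad \frac{d\Lambda}{dt}\le\frac{\|\bu\|_{L^\infty}^2}{2\kappa}\Lambda .
\end{equation}
In particular, a nonzero solution never vanishes, and $\Lambda$ is nonincreasing while $\bu=0$. We use the word \emph{waiting} for evolution with $\bu=0$.

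\begin{lemma}\label{stab}
Let $\bu,\bu_n\in\mathcal U(T)$ and $\bu_n-\bu=\bm r_n+\nabla^\perp\psi_n$, where $\bm r_n\to0$ in $L^2((0,T)\times\T)$ and $\psi_n\to0$ uniformly. Then $\mathcal S_{\bu_n}(T)\theta_0\to\mathcal S_{\bu}(T)\theta_0$ for every $\theta_0\in H$.
\end{lemma}

\begin{proof}
By density we may take $\theta_0$ bounded. Let $\theta=\mathcal S_{\bu}\theta_0$ and $\xi=\mathcal S_{\bu_n}\theta_0-\theta$. Integration by parts gives
\[
\frac12\frac d{dt}\|\xi\|^2+\kappa\|\nabla\xi\|^2\le\big(\|\theta_0\|_{L^\infty}\|\bm r_n\|+\|\psi_n\|_{L^\infty}\|\nabla\theta\|\big)\|\nabla\xi\| .
\]
Apply Young's inequality and integrate in time.
\end{proof}

\begin{proposition}\label{red}
System \eqref{sys} is controllable in time $T$ if and only if, for every nonzero $\theta_0\in V$, the set $\{[\mathcal S_{\bu}(T)\theta_0]:\bu\in\mathcal U(T)\}$ is dense in $\mathcal M_2$. The same holds in free time, with the union of these sets over $T$.
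\end{proposition}

\begin{proof}
If $(\by,\theta)$ solves \eqref{sys}, then $\by\in\mathcal U(T)$ and $\theta=[\mathcal S_{\by}\theta_0]$. This gives necessity.

Conversely, let $\bu\in\mathcal U(T)$. By Lemma \ref{stab} we may assume that $\bu\in C_c^\infty((0,T)\times\T)$ and $\sup_t\|\bu(t)\|<1$. Put $\rho=(1-\|\bu\|^2)^{1/2}$ and $\bm z_n=\sqrt2(\cos nx_2,0)$. Let $\bm Y(t)=e^{-tA}\by_0$ for $t<T/2$ and $\bm Y(t)=e^{-(T-t)A}\by_1$ for $t>T/2$. Take $\chi_n\in C_c^\infty((0,T);[0,1])$ equal to one on $[1/n,T-1/n]$, and set
\[
\bm Y_n=\chi_n(\bu+\rho\bm z_n)+(1-\chi_n)\bm Y,\qquad \by_n=\bm Y_n/\|\bm Y_n\| .
\]
Since $\bm z_n\rightharpoonup0$, we have $\|\bm Y_n\|^2\ge1/3$ for large $n$, and $\|\bm Y_n\|\to1$ uniformly where $\chi_n=1$. So $\by_n$ is a path in $\mathcal M_1$ from $\by_0$ to $\by_1$, of class $L^2(0,T;H^2)\cap H^1(0,T;L^2)$. Moreover, $\by_n-\bu-\rho\bm z_n\to0$ in $L^2$, and $\bm z_n$ has a stream function of size $O(1/n)$. By Lemma \ref{stab}, $\theta_n=[\mathcal S_{\by_n}\theta_0]$ satisfies $\theta_n(T)\to[\mathcal S_{\bu}(T)\theta_0]$. Finally, $\by_n'$ is orthogonal to $\by_n$, so $(\by_n,\theta_n)$ solves \eqref{sys} with
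\[
\mathfrak H=\by_n'+\nu A\by_n+B(\by_n)-\beta\mathbf P(\theta_n\mathsf e)\in L^2(0,T;\mathbb H).\qedhere
\]
\end{proof}

Controllability is therefore independent of $\nu$ and $\beta$. If it holds in time $T$, it holds in every larger time, since one can wait first.

\subsection{Obstructions}
\begin{proposition}\label{obs}
System \eqref{sys} is not controllable in any time $T<\pi/(2\sqrt2)$. If $\kappa>2\sqrt2$, it is not controllable in free time.
\end{proposition}

\begin{proof}
Let $\bu\in\mathcal U(T)$ and $\theta=\mathcal S_{\bu}\cos x_1$. Write $\theta=\theta^\flat+\theta^\sharp$, where $\theta^\flat$ contains the modes with $|m|=1$. Put $p=\|\theta^\flat\|$, $r=\|\theta^\sharp\|$ and $I=(\theta^\sharp,\bu\cdot\nabla\theta^\flat)$. Since $\|\nabla\theta^\flat\|_{L^\infty}\le\sqrt2\,p$,
\[
\tfrac12(p^2)'=-\kappa p^2+I,\qquad \tfrac12(r^2)'\le-2\kappa r^2-I,\qquad |I|\le\sqrt2\,pr .
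\]
The angle $\vartheta=\arctan(r/p)$ starts at $0$ and satisfies $\vartheta'\le\sqrt2-\kappa\sin\vartheta\cos\vartheta$ while $0<\vartheta<\pi/2$. To approach $[\cos2x_1]$, it must approach $\pi/2$. This is impossible if $\sqrt2\,T<\pi/2$. If $\kappa>2\sqrt2$, the angle can never cross $\pi/4$.
\end{proof}

\begin{remark}\label{rem:bounded}
Suppose that one also imposes $\|\bu\|_{L^\infty}\le C$. By \eqref{poon}, the normalized states reached from $\theta_0\in V$ in a given time are then bounded in $V$, so they are not dense in $\mathcal M_2$. Uniform-time controllability requires velocities that concentrate.
\end{remark}

\section{A finite-time cascade}\label{s3}
Throughout this section $\kappa=1$. We prove the following result.

\begin{theorem}\label{cascade}
Let $n$ be an odd integer larger than an absolute constant, and let $1\le w_*\le n^{4/5}$. There are primitive vectors $k_j$, $j\ge0$, with $k_0\in[n,2n]^2$ and $|k_j|\to\infty$, and times $t_j\uparrow T_0$ with
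\[
T_0\le C\max\{w_*,(\log n)^{20}\}^{-19/10},\qquad T_0-t_j\ge|k_j|^{-19/10},
\]
such that the following holds. For every $\theta_0\in H$ with $\|\theta_0-\cos(k_0\cdot x)\|\le n^{-27}$, there is $\bu\in C^\infty([0,T_0)\times\T)$, with values in $\mathbb H$ and vanishing near $t=0$, for which:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\|\bu(t)\|\le w_*/\log n$, and $\|\bu(t)\|_{L^p}\to0$ as $t\uparrow T_0$ for every $p<\infty$;
\item the solution of \eqref{ad} at time $t_j$ is a positive multiple of $\cos(k_j\cdot x+\phi_j)+\xi_j$, where $\phi_j\in\R$ and $\|\xi_j\|\le|k_j|^{-18}$;
\item $\|\theta(t)\|\to0$ as $t\uparrow T_0$.
\end{enumerate}
\end{theorem}

Until the end of the proof, scalars are complex-valued. Velocities are always real.

\subsection{Transitions between Fourier modes}
Fix integers $N,a,w$ with $w\le N^{9/10}$ and $N<a<N+w$, such that
\[
k=(a,N)\quad\text{and}\quad k'=(a,N+w)
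\]
are primitive. We take $N$ large, and all estimates are uniform in $a$ and $w$. Set
\[
R=N/w\ge N^{1/10},\qquad \delta=N^{-1/\log\log N}.
\]
We write $f\lt g$ if $f\le\delta^{-C}g$ for an absolute constant $C$. Note that $\delta^{-C}=N^{o(1)}$, and that $\delta$ is smaller than every power of $1/\log N$.

In the variables $s=wNt$, $\theta=e^{-|k|^2t}\Theta$ and $\bu=w\bU$, equation \eqref{ad} becomes
\[
\partial_s\Theta+D\Theta+N^{-1}\bU\cdot\nabla\Theta=0,\qquad De_m=d(m)e_m,\quad d(m)=\frac{|m|^2-|k|^2}{wN}.
\]
Put $d'=d(k')=2+R^{-1}$. We abbreviate $\|f\|_1=\int\|f(s)\|_\W\,ds$.

\begin{definition}\label{def:tr}
A \emph{transition} on $[-S,S]$, where $2\le S\le6\log(1/\delta)$, is a pair $(\Theta,\bU)$ on $\R\times\T$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\bU$ is smooth, has values in $\mathbb H$, and vanishes for $|s|\ge S$. Moreover, $\bU=\bU^\flat+\bU^\sharp$ with $\|\bU^\flat(s)\|_\W\le C\delta$ and $\|\bU^\sharp(s)\|_\W\le C$. The field $\bU^\sharp$ is supported in $[-1,1]\times\Sigma$, where $\Sigma\subset\T$ has measure at most $\delta$.
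\item $\Theta\in C(\R;\W)$ has mean zero, and $\nabla\Theta\in L^1_{\rm loc}(\R;\W)$. It equals $c_-e_k$ for $s\le-S$ and $c_+e^{-d's}e_{k'}$ for $s\ge S$, where $|c_\pm|=1+o(1)$.
\end{enumerate}
Its \emph{defect} is $\varrho=\partial_s\Theta+D\Theta+N^{-1}\bU\cdot\nabla\Theta$.
\end{definition}

The transition will pass through two waves whose wavevectors are almost horizontal. Let $K=\lfloor|k|-NR^{-1/2}\rfloor$. Then $K=(\sqrt2+o(1))N$ and $|k|^2-K^2\asymp N^2R^{-1/2}\gg wN$. Put $d_-=-1$ and $d_+=3$. Let $m_\pm$ be an element of $N+w\Z$ nearest to $\pm(|k|^2-K^2+d_\pm wN)^{1/2}$, and set $l_\pm=(-K,m_\pm)$. Then
\begin{equation}\label{lpm}
|m_\pm|\asymp NR^{-1/4},\qquad d(l_\pm)=d_\pm+O(R^{-1/4}).
\end{equation}
The vectors $k'$ and $l_\pm$ lie in $k+\Gamma$, where $\Gamma=(a+K)\Z\times w\Z$. This coset contains none of $0$, $-k$, $-k'$. We call a transition \emph{structured} if $\bU$ has spectrum in $\Gamma$ and $\Theta$ has spectrum in $k+\Gamma$.

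\subsection{The envelope system}
We look for $\Theta\approx Xe_k+Y_-e_{l_-}+Y_+e_{l_+}$, with amplitudes depending on $s$ and on $z=wx_2\in\R/2\pi\Z$. With $\mu=K/a$, the leading-order equations will be
\begin{equation}\label{env}
\left\{
\begin{aligned}
(\partial_s-2i\partial_z-i\alpha_s)X&=\bar g_-Y_-+\bar g_+Y_+,\\
(\partial_s-1+i\mu\alpha_s)Y_-&=-g_-X+hY_+,\\
(\partial_s+3+i\mu\alpha_s)Y_+&=-g_+X-hY_- .
\end{aligned}\right.
\end{equation}
The controls $g_\pm$ are complex, while $h$ and $\alpha$ are real. The last two equations contain no $z$-derivative, and this allows $Y_\pm$ to stay in a thin strip.

Let $\zeta_0$ and $\zeta_1$ be fixed bump functions, rescaled by $\delta$ around $z=\pi$. We require that $\zeta_0=1$ for $|z-\pi|\le\delta$, that $\zeta_1=1$ on $\operatorname{supp}\zeta_0$, and that $\zeta_1=0$ for $|z-\pi|\ge3\delta$. By scaling, $\|\zeta_1\|_\W\le C$. Let $S_0=5\log(1/\delta)$.

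\begin{lemma}\label{lem:env}
There are smooth functions $X,Y_\pm,g_\pm,h,\alpha$ with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For $|s|\le S_0+1$, their derivatives of order at most three are $\lt1$. On this range \eqref{env} holds, up to an error in the first equation whose $C^1_z$ norm is $\lt R^{-1}$.
\item For $|s|\ge S_0+1$, the functions $Y_\pm,g_\pm,\alpha$ vanish. There $X=c_-$ if $s<0$ and $X=c_+e^{iz-d's}$ if $s>0$, with $c_\pm=1+o(1)$.
\item $\|g_\pm\|_{C^1_z}+\|\alpha_s\|_{C^1_z}\le C\delta$, and $\alpha$ has mean zero in $z$. Moreover, $h=h_0(s)\zeta_1(z)$ for a fixed function $h_0$ supported in $[-1,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: the plane wave.} Let $\iota(z)$ be smooth and periodic, with $\iota(z)=z$ on $[-\pi+\delta,\pi-\delta]$, $|\iota|\le\pi$ and $|\iota^{(j)}|\le C_j\delta^{-j}$. Consider the entire function $\Phi(\tau)=\pi^{-1/2}\int_{-\infty}^\tau e^{-r^2}dr$. Let $\chi_0(s)$ be a unit-scale cutoff, equal to one for $|s|\le S_0-1$ and to zero for $|s|\ge S_0$. Define
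\begin{align*}
X^0&=1+(e^{iz-d's}-1)\Big(\chi_0\,\Phi(s-i\iota/2)+(1-\chi_0)\mathbf 1_{s>0}\Big),\\
F&=\chi_0\,(e^{iz-d's}-1)\,\Phi'(s-i\iota/2)\,(1-\iota').
\end{align*}
We have $(\partial_s-2i\partial_z)(s-i\iota/2)=1-\iota'$ and $(\partial_s-2i\partial_z)e^{iz-d's}=-R^{-1}e^{iz-d's}$. Also $|\Phi(s-i\iota/2)-\mathbf 1_{s>0}|\le Ce^{-s^2}$ and $e^{-(S_0-1)^2}\le1/N$. Hence $(\partial_s-2i\partial_z)X^0=F$ up to an error as in (i).

The function $X^0$ equals $1$ for $s\le-S_0$ and $e^{iz-d's}$ for $s\ge S_0$. The function $F$ is supported in $\{|z-\pi|\le\delta\}$, and
\[
|\partial_z^jX^0|\le C_j\delta^{-j},\qquad|\partial_z^jF|\le C_j\delta^{-1-j}e^{-s^2/2}.
\]

\textbf{Step 2: the localized waves.} Fix a smooth $\vartheta(s)$, equal to $0$ for $s\le-1$ and to $\pi/2$ for $s\ge1$. Put
\[
\mathsf n=(\cos\vartheta,\sin\vartheta),\qquad \lambda=3\sin^2\vartheta-\cos^2\vartheta,\qquad E(s)=\exp\Big(-\int_0^s\lambda\Big).
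\]
Then $E\asymp e^s$ for $s\le0$ and $E\asymp e^{-3s}$ for $s\ge0$. For each $z$, solve
\[
\partial_sc=-\frac{\delta^6\bar FX^0}{E^2\,\bar c},\qquad c(-S_0,z)=1 .
\]
The Gaussian decay of $F$ gives a global solution, with $c=1+O(\delta^5)$ and $\partial_zc=O(\delta^4)$. We write pairs in the order $(-,+)$, and set
\[
b=\delta^{-3}E\zeta_0c,\qquad Y^0=b\,\mathsf n,\qquad g^0=\frac{\delta^3\bar F}{E\bar c}\,\mathsf n,\qquad h_0=-\vartheta'-2\sin2\vartheta .
\]
Then $\bar g^0\cdot Y^0=F$ and $\|g^0\|_{C^1_z}\le C\delta$. With $\mathsf n^\perp=(-\sin\vartheta,\cos\vartheta)$, we compute
\[
\partial_sY^0+\operatorname{diag}(-1,3)Y^0=(b_s+\lambda b)\,\mathsf n+b(\vartheta'+2\sin2\vartheta)\,\mathsf n^\perp=-g^0X^0+h\,(Y^0_+,-Y^0_-).
\]
So \eqref{env} holds with $\alpha=0$, up to the error from Step 1.

\textbf{Step 3: creating and removing the localized waves.} Let $\chi(s)$ be a unit-scale cutoff, equal to one for $|s|\le S_0$ and to zero for $|s|\ge S_0+1$. For $S_0\le|s|\le S_0+1$ we have $F=0$, $g^0=0$ and
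\[
|b/X^0|\le C\delta^{-3}e^{-S_0}=C\delta^2,\qquad |\partial_z(b/X^0)|\le C\delta .
\]
On this range put $f=-\chi\chi'|b/X^0|^2$, and extend $f$ by zero. Both $f$ and $f_s$ are $O(\delta^4)$. Let $\langle\cdot\rangle$ denote the mean in $z$. Define the real functions $\alpha_0(s)$ and $\alpha(s,z)$ by
\[
e^{2\alpha_0}=1+2\int_0^s\langle f\rangle,\qquad 2\alpha_z=e^{-2\alpha_0}(f-\langle f\rangle),\qquad\langle\alpha\rangle=0 .
\]
Then $\alpha_0'+2\alpha_z=e^{-2\alpha_0}f$. Finally, set
\[
X=X^0e^{\alpha_0+i\alpha},\qquad Y=\chi e^{-i\mu\alpha}Y^0,\qquad g=g^0-\chi'e^{-i\mu\alpha}Y^0/X .
\]
Nothing has changed for $|s|\le S_0$. For $S_0\le|s|\le S_0+1$, the last two equations of \eqref{env} hold by the choice of $g$. In the first equation, the left side is $(\alpha_0'+2\alpha_z)X$ up to the error from Step 1. The right side is $-\chi\chi'|b|^2/\bar X=e^{-2\alpha_0}fX$, so the two agree. The remaining assertions follow from the formulas.
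\end{proof}

\begin{proposition}\label{approx}
There is a structured transition on $[-S_0-1,S_0+1]$ with $\|\varrho\|_1\lt R^{-1/4}$.
\end{proposition}

\begin{proof}
Put $\Theta^0=Xe_k+Y_-e_{l_-}+Y_+e_{l_+}$ and
\[
\bU=-\frac Na(\alpha_s,0)-\nabla^\perp\sum_{(p,p',G)}\frac{N}{p'\times p}\big(Ge_{p'-p}+\bar Ge_{p-p'}\big).
\]
The sum runs over the triples $(k,l_-,g_-)$, $(k,l_+,g_+)$ and $(l_-,l_+,h)$. In each case $q=p'-p$ satisfies $|p'\times p|\asymp N|q|$ and $|q|\ge cNR^{-1/4}$. By Lemma \ref{lem:env}, property (a) holds if $\bU^\sharp$ is the term containing $h$.

For amplitudes $G,G_1$ depending on $(s,z)$, we have the identities
\begin{align}
D(Ge_p)&=\Big(d(p)G-\frac{2ip_2}{N}\partial_zG-\frac1R\partial_z^2G\Big)e_p,\label{id1}\\
\frac1N\nabla^\perp(Ge_q)\cdot\nabla(G_1e_p)&=\Big(-\frac{q\times p}{N}GG_1+\frac iR\big(q_1G\,\partial_zG_1-p_1G_1\partial_zG\big)\Big)e_{p+q}.\label{id2}
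\end{align}
Use them to expand the defect of $(\Theta^0,\bU)$. The terms of \eqref{id2} that contain a $z$-derivative contribute $\lt N/(R|q|)\le CR^{-3/4}$. By \eqref{lpm}, the coefficients of $e_k$, $e_{l_-}$ and $e_{l_+}$ are the residuals of the three equations \eqref{env}, up to errors $\lt R^{-1/4}$.

There remain boundedly many terms $Ge_m$. In each of them, $G$ vanishes for $|s|\ge S_0+1$, its derivatives of order at most three are $\lt1$, and
\[
m=p+p'-p'',\qquad p,p',p''\in\{k,l_-,l_+\},\qquad p''\notin\{p,p'\}.
\]
For such $m$,
\[
d(m)=d(p)+d(p')-d(p'')+\frac{2(p-p'')\cdot(p'-p'')}{wN}.
\]
If $p=p'$, the scalar product is at least $cN^2R^{-1/2}$. If $p\ne p'$, its modulus is comparable to $N^2$ when $p''=k$, and to $N^2R^{-1/4}$ when $p''=l_\pm$. Thus $|d(m)|\ge cR^{1/2}$.

Let $\Theta$ be $\Theta^0$ minus the sum of the correctors $Ge_m/d(m)$. By \eqref{id1} and \eqref{id2}, the correctors cancel the remaining terms and create errors $\lt R^{-1/2}$. All errors are estimated in $C^1_z$, and hence in $\W$. For $|s|\ge S_0+1$ the defect vanishes.
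\end{proof}

\subsection{The linearized problem}\label{s3.3}
We correct a transition in two \emph{margins}, $[-S-\tau,-S]$ and $[S,S+1]$, where $\Theta$ is a single mode. Besides a velocity $\bv$, we use two complex controls $\gamma(s)$ and $\tilde\gamma(s)$. They do not depend on $x$, and will later be removed by a change of unknown.

\begin{proposition}\label{lin}
Let $(\Theta,\bU)$ be a transition on $[-S,S]$ and let $\tau\in\{1,1/N\}$. Let $f\in L^1(-S,S;\W)$ have mean zero in $x$, and extend it by zero. There are $\varphi,\bv,\gamma,\tilde\gamma,r$, real-linear in $f$ and supported in $[-S-\tau,S+1]$, such that
\begin{equation}\label{lineq}
\partial_s\varphi+D\varphi+N^{-1}(\bU\cdot\nabla\varphi+\bv\cdot\nabla\Theta)-\gamma\Theta-\tilde\gamma\bar\Theta=f+r .
\end{equation}
The functions $\varphi\in C(\R;\W)$ and $r$ have mean zero, and $\bv$ has values in $\mathbb H$. The controls $\bv,\gamma,\tilde\gamma$ are smooth and supported inside the margins. Moreover,
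\begin{equation}\label{linest}
\sup_s\big(\|\varphi\|_\W+\|\bv\|_\W+|\gamma|+|\tilde\gamma|\big)+N^{-1}\|\nabla\varphi\|_1\lt N^6\|f\|_1,\qquad\|r\|_1\le N^{-100}\|f\|_1 .
\end{equation}
Suppose in addition that $\tau=1$, that the transition is structured, and that $f$ has spectrum in $k+\Gamma$. Then the factor $N^6$ can be omitted, $\tilde\gamma=0$, and $\varphi$ and $\bv$ have spectra in $k+\Gamma$ and $\Gamma$, respectively.
\end{proposition}

\begin{proof}
Call a frequency $m$ \emph{low} if $|m|\le3N/2$, and \emph{high} otherwise. High frequencies satisfy $d(m)\ge c|m|^2/(wN)\ge cR$.

\textbf{Step 1: solving on $[-S,S]$ without control.} Let $\sigma$ be a large constant. Define $\Psi$ by $\Psi(0)=0$ and $\Psi'(s)=\sigma\max\{-1,\min\{s,1\}\}$. Put $s_m=-S$ if $d(m)\ge\sigma$, $s_m=S$ if $d(m)\le-\sigma$, and $s_m=-d(m)/\sigma$ otherwise. Then $(s-s_m)(d(m)+\Psi'(s))\ge0$ on $[-S,S]$. Define a right inverse $\mathcal G$ of $\partial_s+D$ by
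\[
\widehat{\mathcal Gf}(s,m)=\int_{s_m}^se^{-d(m)(s-s')}\hat f(s',m)\,ds' .
\]
The kernel of $e^{-\Psi}\mathcal Ge^{\Psi}$ vanishes unless $s'$ lies between $s_m$ and $s$. In that case its modulus is
\[
\mathcal K_m(s,s')=\exp\Big(-\Big|\int_{s'}^s|d(m)+\Psi'|\Big|\Big)\le1 .
\]
Since $\Psi''=\sigma$ on $(-1,1)$, comparison with a Gaussian gives $\int_{-1}^1\mathcal K_m\,ds\le C\sigma^{-1/2}$. For high $m$ we also have $\int_{-S}^S\mathcal K_m\,ds\le CwN/|m|^2$. By property (a), the norm of $N^{-1}\bU\cdot\nabla\mathcal G$ on $L^1(e^{-\Psi}ds;\W)$ is at most
\[
\sup_{m,s'}\frac{|m|}N\int_{-S}^S\|\bU(s)\|_\W\,\mathcal K_m(s,s')\,ds\le C\big(\sigma^{-1/2}+\delta S+R^{-1}\big).
\]
Fix $\sigma$ so that this is at most $1/2$ for large $N$. Then $\varphi=\mathcal G(I+N^{-1}\bU\cdot\nabla\mathcal G)^{-1}f$ solves \eqref{lineq} on $[-S,S]$, with no controls and $r=0$. Since $1\le e^\Psi\le e^{\sigma S}\lt1$,
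\[
\sup_s\|\varphi\|_\W+N^{-1}\|\nabla\varphi\|_1\lt\|f\|_1 .
\]
The function $\varphi$ has mean zero because $\operatorname{div}\bU=0$.

By construction, $\varphi(-S)$ contains only modes with $d(m)<\sigma$, and $\varphi(S)$ only modes with $d(m)>-\sigma$. So $\varphi$ continues into each margin as a solution $\varphi^0$ of $(\partial_s+D)\varphi^0=0$, with $\|\varphi^0(s)\|_\W\lt\|f\|_1$.

\textbf{Step 2: cutting off in a margin.} Here $\bU=0$ and $\Theta=c(s)e_p$, where $p\in\{k,k'\}$ and $|c|^{\pm1}\lt1$. Write $\varphi=c\sum x_me_m$ and $\varphi^0=c\sum x^0_me_m$. Let $\chi$ equal one on the half of the margin adjacent to $[-S,S]$ and vanish near the other end, with $|\chi^{(j)}|\le C_j\tau^{-j}$.

For $m=\pm p$, take $x_m=\chi x_m^0$. The resulting errors are cancelled by $\gamma=\chi'x_p^0$ and $\tilde\gamma=\chi'x^0_{-p}\,c/\bar c$.

Next let $m\notin\{0,\pm p\}$ be low, and put $q=m-p$. Since $p$ is primitive, $q\times p=0$ would force $m\in\Z p$. Likewise, $q\cdot p=0$ would force $|m|^2\ge2|p|^2$. Both are impossible, because $|p|=(\sqrt2+o(1))N$. We control the pair of modes $p\pm q$ together, using the velocity
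\[
\frac{v_q\nabla^\perp e_q+\bar v_q\nabla^\perp e_{-q}}{|q|}.
\]
Different pairs are disjoint, and none contains $0$ or $\pm p$. In terms of $x_+=x_{p+q}$ and $x_-=-\bar x_{p-q}$, equation \eqref{lineq} reads
\[
x_\pm'+\omega_\pm x_\pm=\eta_qv_q,\qquad \omega_\pm=\frac{|q|^2\pm2p\cdot q}{wN},\qquad\eta_q=\frac{q\times p}{N|q|}.
\]
The function $Z=(x_+^0-x_-^0)/(\omega_--\omega_+)$ satisfies $Z'+\omega_\pm Z=x^0_\mp$. Hence a solution is
\[
x_\pm=\chi x_\pm^0+\chi'Z,\qquad \eta_qv_q=\chi'(x_+^0+x_-^0)+\chi''Z .
\]
It satisfies
\begin{equation}\label{cost}
|x_\pm|+|v_q|\le C\tau^{-2}\Big(1+\frac{wN}{|p\cdot q|}\Big)\Big(1+\frac{N|q|}{|q\times p|}\Big)\big(|x_+^0|+|x_-^0|\big).
\end{equation}
The denominators are nonzero integers and $|q|\le3N$, so the prefactor is at most $CN^6$.

All remaining modes are high, and they occur only in the right margin. For them take $x_m=\chi x^0_m$, and let $r$ be the resulting error. On $\operatorname{supp}\chi'$ these modes have already decayed by a factor $e^{-cR}$. Summing over the modes proves \eqref{linest}.

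\textbf{Step 3: the structured case.} Step 1 preserves the coset $k+\Gamma$, which does not contain $-p$. A low $m$ in this coset has $m_1=a$ or $m_1=-K$. In the first case $q=(0,q_2)$ with $|q_2|\ge w$, so $|p\cdot q|\ge wN$ and $|q\times p|=a|q|$. In the second case $|m_2|\le(\frac12+o(1))N$, so
\[
|q\times p|=|Kp_2+am_2|\ge N^2/2,\qquad p\cdot q=-Ka+m_2p_2-|p|^2\le-N^2 .
\]
In both cases the prefactor in \eqref{cost} is bounded.
\end{proof}

\begin{corollary}\label{newton}
There is a transition on $[-S_0-11,S_0+11]$ with $\|\varrho\|_1\le N^{-25}$.
\end{corollary}

\begin{proof}
Let $(\Theta,\bU)$ be structured, with $\varepsilon=\|\varrho\|_1\lt N^{-1/40}$. Apply the last part of Proposition \ref{lin} to $f=-\varrho$. The pair
\[
\Big(e^{-\int_{-\infty}^s\gamma}(\Theta+\varphi),\ \bU+\bv\Big)
\]
is a structured transition on $[-S-1,S+1]$. Its defect is $e^{-\int_{-\infty}^s\gamma}(r+N^{-1}\bv\cdot\nabla\varphi-\gamma\varphi)$, which has norm $\lt\varepsilon^2+N^{-100}$. Start from Proposition \ref{approx} and take ten such steps. The final defect is $\lt N^{-1024/40}$.
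\end{proof}

\subsection{Proof of Theorem \ref{cascade}}
\begin{proof}[Proof of Theorem \ref{cascade}]
\textbf{Step 1: an approximate cascade.} Set $n_0=n$ and $n_{j+1}=n_j+b_j$, where $b_j$ is the least power of two not smaller than $\max\{w_*,(\log n_j)^{20}\}$. The $n_j$ are odd, so consecutive ones are coprime. Also $b_j\le b_{j+1}\le2b_j$. Put $k_j=(n_{j+1},n_j)$ for even $j$, and $k_j=(n_j,n_{j+1})$ for odd $j$.

Up to exchanging the coordinates, the pair $(k_j,k_{j+1})$ is of the form $(k,k')$, with
\[
N=n_j,\qquad a=n_{j+1},\qquad w=w_j:=b_j+b_{j+1}.
\]
Let $(\Theta_j,\bU_j)$ be given by Corollary \ref{newton}, and let $\delta_j$ be the corresponding value of $\delta$. We regard it as a transition on $[-S_0-14,S_0+14]$. It is then a single mode, with zero velocity, during the first and last three units of $s$.

In the original time, place these transitions on consecutive intervals $I_j=[t_j,t_{j+1}]$. We use $\tau=1/n_j$ for the left margins, and choose $t_0=1/(w_0n^2)$. The left margin of $I_0$ is then $I_{-1}=[0,t_0]$. Every other margin lies in the single-mode part of a neighbouring interval. Moreover, $|I_j|\ge1/(w_jn_j)\ge n_j^{-19/10}$, and
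\[
\sum_j|I_j|\le C\sum_j\frac{\log n_j}{b_jn_j}\le C\int_{\log n}^\infty\frac{\ell\,d\ell}{\max\{w_*,\ell^{20}\}^2}\le C\max\{w_*,(\log n)^{20}\}^{-19/10}.
\]

On $I_j$ define $\theta^a=\Omega_j\Theta_j$ and $\bu^a=w_j\bU_j$, where $\Omega_j(t)$ is a constant multiple of $e^{-|k_j|^2t}$. On $I_{-1}$ use the same formulas with $j=0$. Choose the constants so that $\theta^a$ is continuous and $\theta^a(0)=e_{k_0}$. The identity $\theta^a=\Omega_j\Theta_j$ also holds on the margins of $I_j$. Consequently, on a margin, the two relevant weights $|\Omega_j|$ are comparable up to a factor $\delta_j^{-C}$.

Put $n_{-1}=n$ and $\Omega_{-1}=\Omega_0$. For mean-zero sources, define
\[
\|F\|_*=\sup_{j\ge-1}\ n_j^{25}\int_{I_j}\frac{\|F(t)\|_\W}{|\Omega_j(t)|}\,dt .
\]
The defect $\varrho^a=\partial_t\theta^a+\bu^a\cdot\nabla\theta^a-\Delta\theta^a$ satisfies $\|\varrho^a\|_*\le1$.

\textbf{Step 2: the correction.} Let $\xi$ be real and mean-zero with $\|\xi\|_\W\le n^{-25}$, and let $\|F\|_*\le2$. Solve the heat equation with datum $\xi$ and source $F\mathbf 1_{I_{-1}}$, and cut the solution off on $[t_0,2t_0]$. On $[0,2t_0]$ we have $\bu^a=0$ and $|\Omega_0|\asymp1$. So, in the variables of $I_0$, the norms of this function that appear in \eqref{linest} are $O(n^{-25})$. The cutoff produces an error in $I_0$ of size $O(n^{-25})$, which we subtract from $F\mathbf 1_{I_0}$.

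Now apply Proposition \ref{lin} on each $I_j$, $j\ge0$, return to the original variables, and add the results. We obtain $\varphi,\bv,\gamma,\tilde\gamma,r$, real-linear in $(F,\xi)$, with $\varphi(0)=\xi$ and
\[
\partial_t\varphi-\Delta\varphi+\bu^a\cdot\nabla\varphi+\bv\cdot\nabla\theta^a-\gamma\theta^a-\tilde\gamma\bar\theta^a=F+r .
\]
Only the pieces with indices $j-1$, $j$ and $j+1$ are present on $I_j$. In the variables of $I_j$, the left side of the first estimate in \eqref{linest} is therefore $\lt n_j^{-19}$.

The pair $\theta^\sharp=\theta^a+\varphi$, $\bu=\bu^a+\bv$ solves
\begin{equation}\label{gauge}
\partial_t\theta^\sharp+\bu\cdot\nabla\theta^\sharp-\Delta\theta^\sharp=\gamma\theta^\sharp+\tilde\gamma\bar\theta^\sharp
\end{equation}
provided that
\[
F=-\varrho^a-r-\big(\bv\cdot\nabla\varphi-\gamma\varphi-\tilde\gamma\bar\varphi\big).
\]
The bracket is quadratic in $(F,\xi)$. On the ball $\|F\|_*\le2$, its norm and its Lipschitz constant are at most $\sup_jn_j^{25-38+o(1)}$. Those of $r$ are smaller still. The contraction principle gives a solution $F$ in this ball.

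\textbf{Step 3: conclusion.} The field $\bu$ is a locally finite sum of smooth fields, and it vanishes near $t=0$. By property (a),
\[
\|\bu(t)\|_{L^p}\le Cw_j\delta_j^{1/p}\le Cw_*(\log n_j)^{20}\delta_j^{1/p}\qquad\text{on }I_j .
\]
This proves (i).

Let $G(t)$ be the fundamental solution of the real-linear equation $\zeta'=\gamma\zeta+\tilde\gamma\bar\zeta$ on $\mathbb C=\R^2$. Since $\int(|\gamma|+|\tilde\gamma|)\,dt\le\sum_jn_j^{-18}$, it is uniformly close to the identity. By \eqref{gauge}, the function $\theta=\re(G^{-1}\theta^\sharp)$ solves \eqref{ad}, with datum $\cos(k_0\cdot x)+\xi$.

At time $t_j$ we have $\theta^\sharp=z_j\big(e_{k_j}+O(n_j^{-19+o(1)})\big)$ in $\W$, where $\theta^a(t_j)=z_je_{k_j}$. This gives (ii). Furthermore, $|z_{j+1}/z_j|\le Ce^{-|k_j|^2|I_j|}\to0$, and $\|\theta(t)\|$ is nonincreasing. This gives (iii).

Finally, suppose only that $\|\theta_0-\cos(k_0\cdot x)\|\le n^{-27}$. Wait for a time $n^{-2}$ before starting. The main mode decays by a bounded factor, and the remainder becomes $O(n^{-26})$ in $\W$. So the construction applies, and the added time does not affect the bound on $T_0$.
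\end{proof}

\section{Global controllability in uniform time}\label{s4}
We now state the main result, with controllability understood as in Definition \ref{def:cont}.

\begin{theorem}\label{main}
There is $\kappa_c\in(0,2\sqrt2]$, independent of $\nu$ and $\beta$, with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\kappa>\kappa_c$, system \eqref{sys} is not controllable in free time.
\item If $0<\kappa<\kappa_c$, there is $T_*(\kappa)\in[\pi/(2\sqrt2),\infty)$, independent of $\nu$ and $\beta$, such that \eqref{sys} is controllable in every time $T>T_*(\kappa)$ and in no time $T<T_*(\kappa)$.
\item For every $\kappa_1\in(0,\kappa_c)$, we have $\sup_{0<\kappa\le\kappa_1}T_*(\kappa)<\infty$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{ext}
Let $0<\kappa<\kappa_c$, $T>T_*(\kappa)$ and $\theta_0\in H$. There is $\bu\in C^\infty([0,T)\times\T)$, with $\bu(t)\in\mathbb H$ and $\|\bu(t)\|\le1$, such that the solution of \eqref{ad} with datum $\theta_0$ satisfies $\|\theta(t)\|\to0$ as $t\uparrow T$. Moreover, $\|\bu(t)\|_{L^p}\to0$ as $t\uparrow T$ for every $p<\infty$.
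\end{corollary}

In view of Propositions \ref{red} and \ref{obs}, we assume from now on that $\kappa\le3$, and we work with \eqref{ad}. Unless stated otherwise, velocities belong to $\mathcal U(T)$.

\subsection{Short pulses}
Let $\bu\in\mathbb H$ be independent of time, with $\|\bu\|_\W\le1$ and frequencies of length at most $2L$. Apply Taylor's formula to the adjoint contraction semigroup acting on $e_l$. For $1\le|l|\le L$, this gives
\begin{equation}\label{taylor}
\widehat{\mathcal S_{\bu}(t)\theta}(l)=(1-\kappa|l|^2t)\hat\theta(l)-t\,\widehat{\bu\cdot\nabla\theta}(l)+O(t^2L^4\|\theta\|).
\end{equation}
We use the fields $\bu_{q,\zeta}=|q|^{-1}\re(\zeta\nabla^\perp e_q)$, where $\zeta\in\mathbb C$. They satisfy $\|\bu_{q,\zeta}\|_\W=|\zeta|$ and
\begin{equation}\label{pulse}
-\widehat{\bu_{q,\zeta}\cdot\nabla\theta}(l)=\frac{q\times l}{2|q|}\big(\zeta\hat\theta(l-q)-\bar\zeta\hat\theta(l+q)\big).
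\end{equation}

\begin{lemma}\label{seed}
Let $\|\theta\|\le1$ and $|\hat\theta(m)|\ge\rho>0$. Let $m\times l\ne0$ and $|m|,|l|\le L$. For some $|\zeta|=1$, the field $\bu_{l-m,\zeta}$, applied for the time $c_0\rho L^{-5}$, makes the coefficient at $l$ at least $c\rho^2L^{-6}$ in modulus. Here $c_0,c\in(0,1)$ are absolute constants.
\end{lemma}

\begin{proof}
Multiply \eqref{taylor} by $\bar\zeta$ and average over $|\zeta|=1$. By \eqref{pulse}, the result has modulus at least $t\rho/(4L)-Ct^2L^4$.
\end{proof}

If $\|\theta\|=1$ and $\|\nabla\theta\|\le L$, the modes with $|m|\le2L$ carry at least three quarters of $\|\theta\|^2$. Hence
\begin{equation}\label{big}
|\hat\theta(m)|\ge1/(6L)\quad\text{for some }|m|\le2L .
\end{equation}

\begin{lemma}\label{descent}
There is an absolute constant $L_*$ with the following property. For $L\ge L_*$, every nonzero $\theta_0\in V$ can be steered, in the time $4/(\kappa L)$, to a state with $\Lambda\le L^2$.
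\end{lemma}

\begin{proof}
Suppose that $\|\theta\|=1$ and $\|\nabla\theta\|=N>L$. By \eqref{big} and Lemma \ref{seed}, a pulse shorter than $N^{-5}$ creates a coefficient of modulus at least $cN^{-8}$ at a frequency of length one. Now wait for the time $1/(\kappa N)$. The norm is still at least $N^{-9}$. By \eqref{poon} it is at most $e^{-\Lambda/N}$, where $\Lambda$ is the final quotient. Thus $\Lambda\le9N\log N\le N^2/4$.

We have at least halved $N$, in a time at most $2/(\kappa N)$. Repeat until $N\le L$. The total time is at most $4/(\kappa L)$, and we wait for the rest of it.
\end{proof}

For a subgroup $\Gamma\subset\Z^2$, let $\Pi_\Gamma$ be the projection onto the functions with spectrum in $\Gamma$. We write $\Pi_M$ when $\Gamma=M\Z^2$.

\begin{lemma}\label{print}
Let $m$ be a shortest nonzero vector of a subgroup $\Gamma$, and put $M=|m|$. Suppose that $\theta\in H$ satisfies
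\[
\|\theta\|\le1,\qquad|\hat\theta(m)|\ge\rho>0,\qquad\|\theta-\Pi_\Gamma\theta\|\le\varepsilon^2 .
\]
Let $g\in H$ with $\|g\|_\W\le1$, and assume that its frequencies $l$ satisfy $|l|\le M/4$ and $l\times m\neq0$. Then there is a pulse of duration $\varepsilon$ after which the part of the solution with frequencies of length at most $M/2$ equals
\[
\frac{\varepsilon\rho}{4M}\,g+O(\varepsilon^2M^5)\quad\text{in }L^2 .
\]
\end{lemma}

\begin{proof}
Since the evolution is a contraction, we may replace $\theta$ by $\Pi_\Gamma\theta$. Choose one $l$ from each pair $\pm l$ in the spectrum of $g$. Let $\bu=\sum_l\bu_{l-m,\zeta_l}$, where
\[
\frac{(l-m)\times l}{2|l-m|}\,\zeta_l\,\hat\theta(m)=\frac{\rho}{4M}\hat g(l).
\]
Then $|\zeta_l|\le|\hat g(l)|$, so $\|\bu\|_\W\le1$. The function $\bu_{l-m,\zeta_l}\cdot\nabla\theta$ has spectrum in $\pm l+\Gamma$, which meets the disc of radius $M/2$ only at $\pm l$. The function $\theta$ has no frequencies in this disc. Now apply \eqref{taylor} and \eqref{pulse} to the $O(M^2)$ frequencies of the disc.
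\end{proof}

If $(\theta,\bu)$ solves \eqref{ad} with diffusivity one, then $(\theta(\kappa t),\kappa\bu(\kappa t))$ solves it with diffusivity $\kappa$. We use Theorem \ref{cascade} in this rescaled form.

\begin{proposition}\label{basin}
Let $n$ and $w_*$ be as in Theorem \ref{cascade}, with $\kappa w_*\le\log n$. Let $\mathcal O$ be the open cone of positive multiples of those $\theta\in H$ for which $\|\theta-\cos(k_0\cdot x)\|<n^{-27}$. For every $\theta_0\in\mathcal O$, the normalized states reachable at the time $T_0/\kappa$ are dense in $\mathcal M_2$.
\end{proposition}

\begin{proof}
Let $g\in H$ be a trigonometric polynomial with $\|g\|_\W=1$. Follow the cascade until the time $t_j/\kappa$, and normalize. For large $j$, no frequency of $g$ is parallel to the primitive vector $k_j$. Apply Lemma \ref{print} with $\Gamma=\Z k_j$, $M=|k_j|$, $\rho=1/2$ and $\varepsilon=M^{-8}$. The low part of the solution becomes $\frac18M^{-9}(g+O(M^{-2}))$.

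Now wait until $T_0/\kappa$. Since $T_0-t_j\ge M^{-19/10}$, the frequencies above $M/2$ are damped by a factor $\exp(-cM^{1/10})$. The waiting time tends to zero as $j\to\infty$. So the normalized final states converge to $[g]$.
\end{proof}

\subsection{Making the temperature almost periodic}
The next proposition is the source of the uniformity in $\kappa$.

\begin{proposition}\label{per}
Let $P$ be a positive integer, and let $\kappa$ be sufficiently small in terms of $P$. Let $M\le\kappa^{-1/100}$ be an odd positive integer. There is a velocity in $\mathcal U(T)$, with $T\le CP$ and spectrum in $M\Z^2$, whose solution operator $\mathcal T$ satisfies
\[
\|\mathcal T(I-\Pi_M)\|\le\kappa^P,\qquad\|\mathcal Te_l-e_l\|\le\tfrac12\quad\text{for }l\in\{(M,0),(0,M)\}.
\]
\end{proposition}

\begin{proof}
Put $\eta=\kappa^{1/100}$, $L_0=\eta^{-51}$ and $L_1=2\eta^{-5}$. Let $Q_L$ be the projection onto the frequencies $|m|\le L$.

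Let $\mathcal S$ be the solution operator, over a time $t$, of a bounded shear $(U(nx_2),0)$. It changes frequencies only by multiples of $(0,n)$. So $Q_L\mathcal SQ_L$ is a Fourier multiplier whenever $n>2L$. By the Feynman--Kac formula, its symbol is
\begin{equation}\label{fk}
(\mathcal Se_m,e_m)=\mathbb E\exp\Big(i\sqrt{2\kappa}\,m\cdot W_t-im_1\int_0^tU\big(n(x_2+\sqrt{2\kappa}\,W^{(2)}_s)\big)ds\Big).
\end{equation}
Here $W$ is a planar Brownian motion, and $x_2$ is uniformly distributed and independent of $W$.

\textbf{Step 1: a low-pass filter.} Take $U=\sin$, $t=\eta^3$, and a multiple $n$ of $M$ in $(2L_0,3L_0]$. Given $W$, the integral in \eqref{fk} is a sinusoid in $x_2$, of amplitude
\[
\mathsf a=\Big|\int_0^te^{in\sqrt{2\kappa}W^{(2)}_s}ds\Big| .
\]
By Doob's inequality, $\mathsf a\ge t/2$ outside an event of probability at most $2\kappa n^2t\le18\eta$. Averaging in $x_2$ produces the Bessel function $J_0$. Hence
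\[
|(\mathcal Se_m,e_m)|\le\mathbb E|J_0(m_1\mathsf a)|\le C(|m_1|t)^{-1/2}+18\eta\le C\eta\qquad\text{if }|m_1|\ge\eta^{-5}.
\]
Call this operator $\mathcal S_1$, and let $\mathcal S_2$ be the same with the coordinates exchanged. Waiting for unit time gives $\mathcal H=e^{\kappa\Delta}$, which satisfies $\|\mathcal H(I-Q_{L_0})\|\le\eta$. It follows that
\[
\mathcal F=\mathcal H\mathcal S_2\mathcal H\mathcal S_1\mathcal H
\]
is within $C\eta$, in operator norm, of a multiplier of modulus at most one supported in $\{|m|\le L_1\}$. For $|l|=M$ we also have $\|\mathcal Fe_l-e_l\|\le C(\kappa M^2+\eta^3M)\le C\eta$.

\textbf{Step 2: averaging over translations.} Let $U$ take the values $j/M$, $|j|\le(M-1)/2$, on $M$ equal subintervals of its period. Take $t=2\pi$, and a multiple $n$ of $M$ in $(2L_1,3L_1]$. The path in \eqref{fk} crosses a jump of $U$ with probability at most $CnM\sqrt\kappa\le\eta$. So, for $|m|\le L_1$, the symbol is
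\[
\frac1M\sum_je^{-2\pi im_1j/M}+O(\eta)=\mathbf 1_{M\mid m_1}+O(\eta).
\]
Call this operator $\mathcal S_3$, and let $\mathcal S_4$ be the same with the coordinates exchanged. Put $\mathcal T_1=\mathcal F\mathcal S_4\mathcal F\mathcal S_3\mathcal F$. Then $\|\mathcal T_1(I-\Pi_M)\|\le C\eta$.

The contractions $\mathcal S_3$ and $\mathcal S_4$ have diagonal entries $1+O(\eta)$ at $l\in\{(M,0),(0,M)\}$. Therefore $\|\mathcal T_1e_l-e_l\|\le C\sqrt\eta$. All these operators commute with $\Pi_M$, so $\mathcal T=\mathcal T_1^{200P}$ has the required properties.
\end{proof}

\begin{proposition}\label{small}
There are absolute constants $\kappa_0>0$ and $T_1<\infty$ such that \eqref{sys} is controllable in time $T_1$ for all $\kappa\le\kappa_0$.
\end{proposition}

\begin{proof}
Set $J=300$, $a_0=3$ and $a_{j+1}=2a_j+13$. Put $P=8(a_J+31)$, and let $\kappa$ be small. Choose an odd integer $M$ between $\frac12\kappa^{-1/400}$ and $\kappa^{-1/400}$, and put $M_j=M^j$. Then $M_J\asymp\kappa^{-3/4}$, and $\kappa M_j\le\kappa^{1/4}$ for $j\le J$.

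\textbf{Step 1: successive periodization.} Apply Lemma \ref{descent} with $L=\kappa^{-2}$, and normalize so that $\|\theta\|=1$. We claim that, for each $j\le J$, we can reach a state such that
\begin{equation}\label{ind}
\|\theta\|\le1,\qquad\|(I-\Pi_{M_j})\theta\|\le j\kappa^{P/4},\qquad|\hat\theta(m_j)|\ge\kappa^{a_j},
\end{equation}
for some $m_j\in M_j\Z^2$ with $|m_j|\le2\kappa^{-2}$. For $j=0$ this follows from \eqref{big}.

Assume \eqref{ind} for some $j<J$. Choose $m_{j+1}\in\{(M_{j+1},0),(0,M_{j+1})\}$ not parallel to $m_j$. By Lemma \ref{seed}, with $\rho=\kappa^{a_j}$ and $L=2\kappa^{-2}$, a pulse gives $|\hat\theta(m_{j+1})|\ge2\kappa^{a_{j+1}}$. The solution operator of this pulse commutes with $\Pi_{M_j}$.

Let $\bu$ be given by Proposition \ref{per} for the diffusivity $\kappa M_j$ and the integer $M$. This is allowed, since $M\le(\kappa M_j)^{-1/100}$. Consider the velocities $\bu(M_jt,M_j(x-x_0))$, $x_0\in\T$. Their solution operators commute with $\Pi_{M_j}$ and $\Pi_{M_{j+1}}$. By scaling, they have norm at most $(\kappa M_j)^P\le\kappa^{P/4}$ on the range of $\Pi_{M_j}-\Pi_{M_{j+1}}$.

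The average of these operators over $x_0$ is a Fourier multiplier, whose symbol at $m_{j+1}$ has modulus at least $1/2$. So, for some $x_0$, the coefficient at $m_{j+1}$ keeps at least half of its modulus. This proves \eqref{ind} for $j+1$.

\textbf{Step 2: entering the cascade.} Take an odd $n\asymp\kappa^{-7/10}$ and $w_*=n^{4/5}$, so that $\kappa w_*\le1$. The vector $k_0$ is not parallel to $m_J$, and $|k_0|\le M_J/4$. Apply Lemma \ref{print} with
\[
\Gamma=M_J\Z^2,\qquad g=\cos(k_0\cdot x),\qquad\rho=\kappa^{a_J},\qquad\varepsilon=\kappa^{a_J+30}.
\]
Its hypothesis holds because $J\kappa^{P/4}\le\varepsilon^2$. The low part of the solution becomes $\frac{\varepsilon\rho}{4M_J}(g+O(\kappa^{25}))$.

Wait for the time $1/(\kappa n^2)\le1$. The mode $g$ decays by a bounded factor, while the frequencies above $M_J/2$ decay by $\exp(-c\kappa^{-1/10})$. Since $\kappa^{25}\ll n^{-27}$, the state now lies in $\mathcal O$. By Proposition \ref{basin}, every target can be approached after a further time
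\[
T_0/\kappa\le C\kappa^{-1}n^{-38/25}\le1 .
\]
The duration of each stage is independent of the datum and of the target. The sum of the durations is bounded by an absolute constant. Proposition \ref{red} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}[Proof of Theorem \ref{main}]
We first show that controllability in free time implies controllability in some fixed time. By Proposition \ref{obs}, we have $\kappa\le2\sqrt2$. Take $w_*=1$ and $n$ large, and let $\mathcal O$ be the cone of Proposition \ref{basin}.

Let $e=\sqrt2\cos x_1$. By hypothesis, some velocity steers $e$ into $\mathcal O$. For small $\eta>0$, the same velocity steers the whole open cone
\[
\mathcal O_1=\{\theta\in H:\ \|\theta-(\theta,e)e\|<\eta\,(\theta,e)\}
\]
into $\mathcal O$. The cone $\mathcal O_1$ is invariant under waiting.

The set $\{\theta\in\mathcal M_2:\|\nabla\theta\|\le L_*\}$ is compact in $H$. Each of its points can be steered into $\mathcal O_1$, and the same velocity works on a neighbourhood of that point. So finitely many velocities suffice. By waiting in $\mathcal O_1$, we may assume that they have equal durations.

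Now apply in turn Lemma \ref{descent} with $L=L_*$, one of these velocities, the velocity from $\mathcal O_1$ to $\mathcal O$, and Proposition \ref{basin}. The total time does not depend on the datum, the target or the accuracy. This proves the implication.

Let $\kappa_c$ be the supremum of the diffusivities for which \eqref{sys} is controllable in free time. By Propositions \ref{red}, \ref{obs} and \ref{small}, it is independent of $\nu$ and $\beta$ and lies in $(0,2\sqrt2]$. Assertion (i) holds by definition.

Let $\kappa<\kappa'$ and $\lambda=\kappa/\kappa'$. If $(\theta,\bu)$ solves \eqref{ad} with diffusivity $\kappa'$, then $(\theta(\lambda t),\lambda\bu(\lambda t))$ solves it with diffusivity $\kappa$. So controllability in time $T$ for $\kappa'$ implies controllability in time $T/\lambda$ for $\kappa$. Hence, for every $\kappa<\kappa_c$, the set of times in which \eqref{sys} is controllable is a nonempty half-line. Let $T_*(\kappa)$ be its infimum. Together with Proposition \ref{obs}, this gives (ii).

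Finally, $T_*(\kappa)\le T_1$ for $\kappa\le\kappa_0$, and $T_*(\kappa)\le\kappa_1T_*(\kappa_1)/\kappa_0$ for $\kappa_0\le\kappa\le\kappa_1$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{ext}]
We may assume that $\theta_0\ne0$. Take $w_*=1$, and $n$ so large that $\kappa\le\log n$ and $T':=T-T_0/\kappa>T_*(\kappa)$. After a short wait the state lies in $V$. By Theorem \ref{main} and Proposition \ref{red}, it can then be steered into the open cone $\mathcal O$ at time $T'$. By Lemma \ref{stab}, this can be done with a velocity in $\mathcal U(T')\cap C_c^\infty((0,T')\times\T)$. On $[T',T)$, follow the whole rescaled cascade of Theorem \ref{cascade}.
\end{proof}

\end{document}
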